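\documentclass[a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newcommand{\R}{\mathbf{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\wZ}{\widehat{Z}}
\newcommand{\wH}{\widehat{H}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{expl}{Example}[section]

\begin{document}
\begin{center}
\textbf{ON CROSS-CORRELOGRAM ESTIMATORS FOR TWO-OUTPUT SYSTEMS\\ WITH L\'EVY INPUT: THE EXACT BALANCE\\ BETWEEN RECORD LENGTH AND BANDWIDTH}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider a linear system with two outputs whose input is a centred L\'evy process with finite fourth moment. One kernel $H$ is unknown, and the other is a fixed window compressed by a factor $\Delta$. The kernel $H$ is estimated by cross-correlating the outputs over time $T$. For every such input, we find the necessary and sufficient relation between $T$ and $\Delta$ under which the centred estimator is asymptotically normal in $C[a,b]$ for all continuous compactly supported $H$ satisfying the Dudley--Fernique entropy condition. The relation is explicit in terms of the L\'evy measure. It is void only for the Wiener input, it reads $\ln\Delta=O(\sqrt T)$ for bounded jumps, and it holds for all inputs at once if and only if $\ln\Delta=O(T^{1/3}\ln T)$. Under the last relation, the Dudley--Fernique condition is necessary and sufficient for asymptotic normality whenever $H\in L_2$ is continuous and its local supremum belongs to $L_4$, so that non-stable systems are admitted. When the bias is negligible, we also obtain confidence bands for $H$ of asymptotically exact level, computed without knowledge of the L\'evy measure.
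\end{abstract}

\section{Introduction}
Many linear systems are excited by discrete events, such as charge carriers in a circuit, spikes arriving at a neuron or impacts on a structure. Their input is a white noise which is not Gaussian, and their outputs are shot noise processes. The impulse response function (IRF) of such a system can still be estimated by cross-correlation, since that method relies on second-order properties only.

We study a single-input double-output system driven by a L\'evy process $L$. The outputs are
$$
Y(t)=\int_{\R}H(t-s)\,dL(s),\qquad X_\Delta(t)=\int_{\R}g_\Delta(t-s)\,dL(s),\qquad t\in\R .
$$
The kernel $H$ is unknown, and $g_\Delta(t)=\Delta g(\Delta t)$ approximates the Dirac delta as $\Delta\to\infty$. The estimator of $H$ and its normalised fluctuation are
\begin{equation}\label{est}
\wH(\tau)=\frac1T\int_0^TY(t+\tau)X_\Delta(t)\,dt,\qquad \wZ(\tau)=\sqrt T\,\big[\wH(\tau)-\E\wH(\tau)\big].
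\end{equation}

For the Wiener input, this model was studied in (Blazhievska and Zaiats 2019), which is our starting point. That paper asks which relation between $T$ and $\Delta$ yields asymptotic normality in $C[a,b]$, and how to obtain confidence intervals for $H$ in this space. It proves that $\wZ$ converges, with no relation between the parameters, under an entropy assumption stronger than the Dudley--Fernique condition. Its tail bounds involve the unknown $H$.

We answer both questions for centred L\'evy inputs with finite fourth moment. If the input has jumps, then a relation between $T$ and $\Delta$ is needed even for the centred estimator. It is governed by the L\'evy measure $\nu$ through the function
\begin{equation}\label{Pi}
\Pi(z)=\iint_{|xy|>z}|xy|\,\nu(dx)\nu(dy),\qquad z>0 .
\end{equation}
Our main result, Theorem \ref{main}, states that $\wZ$ is asymptotically normal in $C[a,b]$ for all continuous compactly supported kernels satisfying the Dudley--Fernique condition if and only if there is a constant $K\geq1$, not depending on $T$ and $\Delta$, such that
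\begin{equation}\label{B}
\min\{1,\Pi(z)\}\le K\Big[\frac1{\sqrt T}+\exp\Big(-\frac{z\ln(T\Delta)}{K\sqrt T}\Big)\Big]\quad\text{for all }z>0.\tag{B}
\end{equation}
In particular cases, (\ref{B}) takes the following forms.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
Input & Condition equivalent to (\ref{B})\\ \hline
Wiener process & no restriction\\
bounded or sub-Gaussian jumps & $\ln\Delta=O(\sqrt T)$\\
exponential tails (gamma noise) & $\ln\Delta=O(\sqrt T/\ln T)$\\
power tails of index $q>4$ & $\ln\Delta=O\big((\sqrt T\ln T)^{(q-2)/(q-1)}\big)$\\
all inputs with finite fourth moment at once & $\ln\Delta=O(T^{1/3}\ln T)$
\end{tabular}
\end{center}
Theorem \ref{clt} extends the positive part to non-stable systems, under an integrability assumption on the local supremum of $H$. It also shows that the Dudley--Fernique condition cannot be weakened.

The reason for (\ref{B}) is as follows. Two jumps of sizes $x$ and $y$ at distance $u$ contribute about $xyH(\tau+u)$ to $T\wH(\tau)$. The estimator resolves about $\Delta$ different lags. An irregular kernel can therefore, at one of these lags, match the signs of roughly $\ln\Delta$ such pairs. Tightness is lost when these pairs weigh much more than $\sqrt T$.

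Earlier functional limit theorems for correlograms in this line of work concern Gaussian processes and use their square-Gaussian structure; see (Buldygin and Zaiats 1995), (Buldygin and Kozachenko 2000, Chapter 6) and (Buldygin, Utzet and Zaiats 2004). For L\'evy-driven processes, central limit theorems for quadratic forms and sample covariances appear in (Avram, Leonenko and Sakhno 2010), (Cohen and Lindner 2013), (Bai, Ginovyan and Taqqu 2016) and (Nielsen and Pedersen 2019). They do not address uniformity over a continuum of lags. For independent observations, it is known that smoothing or truncation can give a uniform limit theorem over a class which is only pregaussian; see (Radulovi\'c and Wegkamp 2000), (Mendelson and Zinn 2006) and (Gin\'e and Nickl 2008). The scale $\sqrt T$ has analogues in the Donsker criterion for classes of sets (Gin\'e and Zinn 1984) and in high-dimensional limit theory (Das and Lahiri 2021). We know of no earlier criterion of the type (\ref{B}).

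Our upper bound uses decoupling and then an idea from the theory of random Fourier series: for a conditionally stationary process, increment bounds are needed only on average (Marcus and Pisier 1981), (Talagrand 2021, Chapter 7). We apply it after truncating the \emph{products} of jumps. The lower bound is obtained from a sparse random kernel.

Section 2 fixes the model and identifies the limit. Section 3 contains the main theorems. Confidence bands are built in Section 4, the table is derived in Section 5, and Section 6 discusses the scope of the results. Proofs, remarks and examples end with $\Box$, $\triangleleft$ and $\Diamond$, respectively.

\section{Definitions and preliminaries}

\paragraph{Notations.} We write $\|\cdot\|_p$ for the $L_p$-norm, $\|\cdot\|_{[a,b]}$ for the uniform norm on $[a,b]$, and $H^*$ for the Fourier--Plancherel transform of $H$. Put $\delta_uf=f(\cdot+u)-f$. An interval $[a,b]$ with $a<b$ is fixed. The letters $C,c$ denote positive constants which may change from line to line. The pair $(T,\Delta)$ runs through a given sequence $(T_n,\Delta_n)$, where $T_n,\Delta_n\ge3$ and both tend to infinity. The index $n$ is usually omitted, and
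$$
\beta=\sqrt T/\ln(T\Delta).
$$

\paragraph{The input.} Throughout, $L$ is a two-sided L\'evy process with $\E L(1)=0$ and $\E L(1)^2=1$. Its Gaussian part is $\sigma W$, its L\'evy measure is $\nu$, and
$$
\kappa=\int x^4\,\nu(dx)<\infty .
$$
Thus $\Pi(z)\le\kappa^2z^{-3}$. Let $N$ be the Poisson measure of jumps and $\widetilde N$ its compensated version. Let $\mu$ be the probability measure which has mass $\sigma^2$ at zero and equals $y^2\nu(dy)$ elsewhere. For $h\in L_2(ds\,\mu(dy))$, set
$$
\int h\,d\Lambda=\sigma\int h(s,0)\,dW(s)+\iint y\,h(s,y)\,\widetilde N(ds,dy).
$$
This equals $\int h\,dL$ if $h$ does not depend on $y$. If $yh(s,y)$ is bounded, then the L\'evy--Khintchine formula and the inequality $e^v-1-v\le v^2e^{|v|}/2$ give
\begin{equation}\label{LK}
\ln\E\exp\Big(\pm\int h\,d\Lambda\Big)\le\frac12\iint h(s,y)^2e^{|yh(s,y)|}\,ds\,\mu(dy).
\end{equation}

\paragraph{The kernels.} The window $g$ is real and of bounded variation, with $\int g=1$ and $\int(1+|t|)|g(t)|\,dt<\infty$. The Bartlett and Laplace windows qualify. For $g_\Delta(t)=\Delta g(\Delta t)$ and $u>0$ we have
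\begin{equation}\label{g}
\|g_\Delta\|_2^2\le C\Delta,\qquad\|\delta_ug_\Delta\|_2^2\le C\Delta^2u,\qquad\int_{|v|>u}|g_\Delta(v)|\,dv\le\frac C{u\Delta}.
\end{equation}
Put $\overline H(t)=\sup_{|u|\le1}|H(t+u)|$. For $1\le p\le\infty$, let $\KK_p$ be the class of real continuous $H\in L_2(\R)$ which vanish at infinity and satisfy $\overline H\in L_p(\R)$. These classes increase with $p$. Continuous compactly supported kernels lie in $\KK_1$, and the non-stable kernel $\sin(\pi t)/(\pi t)$ lies in $\KK_2$.

\paragraph{The entropy condition.} Put $d(u)=\|\delta_uH\|_2$. Let $\mathcal H(\varepsilon)$ be the logarithm of the least number of closed $\varepsilon$-balls covering $[0,1]$ in the pseudometric $d(\tau_1-\tau_2)$. The Dudley--Fernique condition is
\begin{equation}\label{D}
J(H):=\|H\|_2+\int_0^\infty\mathcal H^{1/2}(\varepsilon)\,d\varepsilon<\infty.\tag{D}
\end{equation}
Let $G_H$ be the (separable) response of the kernel $H$ to a standard Wiener input. By the Dudley--Fernique theorem (Fernique 1975), (Ledoux and Talagrand 1991, Chapters 11 and 13), $G_H$ is a.~s. continuous if and only if (\ref{D}) holds. Moreover, with absolute constants,
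\begin{equation}\label{DF}
cJ(H)\le\E\|G_H\|_{[0,1]}\le CJ(H).
\end{equation}

\paragraph{Structure of the estimator.} Let $H\in\KK_\infty$. We take measurable versions of $Y$ and $X_\Delta$ and do not assume that they are continuous. Their paths are locally square integrable, so $\wH$ and $\wZ$ are continuous. Both depend linearly on $H$, and we write $\wZ^H$ when necessary. We have $\E\wH(\tau)=\int H(\tau+v)g_\Delta(v)\,dv$.

Let $I_2(f)$ be the off-diagonal double integral of $f\in L_2(\R^2)$ with respect to $L$, so that
$$
\E I_2(f)I_2(f')=\iint f(s,t)\,[f'(s,t)+f'(t,s)]\,ds\,dt .
$$
Let $[L]$ be the quadratic variation of $L$. The product formula $\int h_1dL\int h_2\,dL=I_2(h_1\otimes h_2)+\int h_1h_2\,d[L]$ gives
\begin{equation}\label{dec}
\sqrt T\,\wZ(\tau)=I_2(f_\tau)+\int H(\tau+v)g_\Delta(v)V_v\,dv,
\end{equation}
where $V_v=[L](T-v)-[L](-v)-T$ and
\begin{equation}\label{f}
f_\tau(s,t)=\int g_\Delta(v)f^0_\tau(s,t+v)\,dv,\qquad f^0_\tau(s,t)=H(t+\tau-s)\,\I_{[0,T]}(t).
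\end{equation}
Since $\E V_v^2=\kappa T$ and $\|f_\tau\|_2\le\|g\|_1\sqrt T\|H\|_2$, we obtain
\begin{equation}\label{var}
\E\wZ(\tau)^2\le C\big(\|H\|_2^2+\|H\|_\infty^2\big).
\end{equation}

We shall also use the decoupling inequality. If $L'$ is an independent copy of $L$, then for any finite family $F_i\in L_2(\R^2)$
\begin{equation}\label{decoup}
\E\max_i|I_2(F_i)|\le C\,\E\max_i\Big|\iint F_i(s,t)\,dL(s)\,dL'(t)\Big|,
\end{equation}
with an absolute constant. For step functions vanishing on the diagonal, this is Theorem 3.1.1 in (de la Pe\~na and Gin\'e 1999). The general case follows by $L_2$-approximation.

\paragraph{The limiting process.} Let $Z$ be the centred Gaussian process with
$$
\E Z(\tau_1)Z(\tau_2)=\int H(\tau_1+u)\,[H(\tau_2+u)+H(\tau_2-u)]\,du .
$$
This is the limit found by Blazhievska and Zaiats for the Wiener input. Put $Z_L=Z+\sqrt\kappa\,\zeta H$, where $\zeta$ is a standard normal variable independent of $Z$. The next lemma is proved by the classical approximation with finitely dependent sequences.

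\begin{lem}\label{fidi}
If $H\in\KK_\infty$, then the finite-dimensional distributions of $\wZ$ converge to those of $Z_L$.
\end{lem}
\begin{proof}
We have $\E(V_v-V_0)^2\le2\kappa|v|$ and $\|f^0_\tau(\cdot,\cdot+v)-f^0_\tau\|_2^2\le Td(v)^2+2|v|\,\|H\|_2^2$. By (\ref{dec}) and (\ref{f}),
$$
\wZ(\tau)-T^{-1/2}\big[I_2(f_\tau^0)+H(\tau)V_0\big]\to0\quad\text{in mean square}.
$$
Here $T$ may be replaced by its integer part. Replacing $H$ by $H\I_{[-r,r]}$ in $f^0_\tau$ changes $T^{-1/2}I_2(f^0_\tau)$ by at most $\sqrt2\,\|H\I_{\{|t|>r\}}\|_2$ in $L_2(\Omega)$. After this replacement, the vector $(I_2(f^0_{\tau_1}),\dots,I_2(f^0_{\tau_k}),V_0)$ is a sum of $T$ terms of a stationary, finitely dependent, square integrable sequence. It is therefore asymptotically normal (Brockwell and Davis 1991, Theorem 6.4.2). Double integrals are orthogonal to $V_0$, as one checks on step functions. Computing the covariances and letting $r\to\infty$ gives the claim.
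\end{proof}

\section{Asymptotic normality of the process $\wZ$ in $C[a,b]$}

The assumptions of Section 2 on $L$ and $g$ remain in force. Finitely many terms of the sequence $(T_n,\Delta_n)$ do not affect condition (\ref{B}).

\begin{thm}\label{main}
The following statements are equivalent\/{\rm:}
\begin{itemize}
\item[\rm(I)] condition {\rm(\ref{B})} holds{\rm;}
\item[\rm(II)] $\wZ$ converges weakly to $Z_L$ in $C[a,b]$ for every $H\in\KK_1$ satisfying {\rm(\ref{D});}
\item[\rm(III)] $\|\wZ\|_{[a,b]}$ is bounded in probability for every continuous compactly supported $H$ satisfying {\rm(\ref{D})}.
\end{itemize}
\end{thm}

To cover non-stable systems, put
$$
\Pi_p(z)=\sup_{t\ge1}t^{p-1}\Pi(tz),\qquad1\le p<\infty .
$$
Let $\Pi_\infty(z)=0$ if $\Pi(z)=0$, and $\Pi_\infty(z)=\infty$ otherwise. Denote by $(\mathrm B_p)$ condition (\ref{B}) with $\Pi_p$ in place of $\Pi$. Since $\Pi_1=\Pi$, condition $(\mathrm B_1)$ is (\ref{B}).

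\begin{thm}\label{clt}
Let $1\le p\le\infty$, let $(\mathrm B_p)$ hold, and let $H\in\KK_p$. Then $\wZ$ converges weakly in $C[a,b]$ if and only if {\rm(\ref{D})} holds. In that case the limit is $Z_L$.
\end{thm}

\begin{rem}\label{wiener}
If $\nu=0$, then $(\mathrm B_\infty)$ always holds. If $\nu\ne0$, choose $z_0>0$ with $\Pi(z_0)>0$. Then (\ref{B}) at $z=z_0$ forces $\inf_n\beta>0$, that is, $\ln\Delta=O(\sqrt T)$. Hence the Wiener process is the only input for which (II) holds with no relation between $T$ and $\Delta$.\hfill$\triangleleft$
\end{rem}

\subsection{Sufficiency of the balance condition}

Fix $A$ such that $[a,b]\subset[-A+2,A-2]$. Let $H\ne0$ satisfy (\ref{D}). The numbers $\varepsilon_k=\inf\{\varepsilon:\mathcal H(\varepsilon)\le2^k\}$, $k\ge0$, are positive and non-increasing, and $\sum_k2^{k/2}\varepsilon_k\le CJ(H)$. Put
$$
U_k=\{u:\ |u|\le\exp(-2^k),\ d(u)\le3\varepsilon_k\}.
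$$
Cover $[0,1]$ by at most $\exp(2^k)$ balls of radius $3\varepsilon_k/2$, and also by at most $2\exp(2^k)$ intervals of length $\exp(-2^k)$. Some ball meets some interval in a set of measure at least $\frac12\exp(-2^{k+1})$. A translate of this set lies in $U_k$, so
\begin{equation}\label{vol}
|U_k|\ge\tfrac12\exp(-2^{k+1}).
\end{equation}
Let $m_k$ be the uniform distribution on the symmetric set $U_k$. For a function $S$, write $S_{(k)}=S*m_k*m_{k+1}$.

In the following chaining lemma, only the mean of the conditional log-Laplace transform is controlled. No unconditional exponential moment is required.

\begin{lem}\label{chain}
Let $S$ be a measurable process on $[-A,A]$ with $\E S(\tau)^2\le v\|H\|_2^2$, and let $\mathcal G$ be a $\sigma$-algebra. Suppose that for all $0<\lambda\le\lambda_0$ and $|u|\le1$ there is a $\mathcal G$-measurable variable $\Phi(\lambda,u)$ such that
$$
\E\big[\cosh(\lambda\,\delta_uS(\tau))\mid\mathcal G\big]\le e^{\Phi(\lambda,u)}\quad\text{whenever }\tau,\tau+u\in[-A,A],\qquad\E\Phi(\lambda,u)\le v\lambda^2d(u)^2 .
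$$
Then, for every $k\geq0$ and with $C$ depending on $A$ only,
$$
\E\|S_{(k)}\|_{[a,b]}\le C\big(\sqrt v\,J(H)+2^k/\lambda_0\big).
$$
\end{lem}
\begin{proof}
By (\ref{vol}), the density of $m_0*m_1$ is bounded by an absolute constant. Hence $\E\|S_{(0)}\|_{[a,b]}\le C\sqrt v\|H\|_2$. With $D_{u,u'}(t)=S(t+u)-S(t+u')$, we have
$$
S_{(j+1)}-S_{(j)}=\iint(D_{u,u'}*m_{j+1})\,m_{j+2}(du)\,m_j(du').
$$
In this integral $|u-u'|\le1$ and $d(u-u')\le6\varepsilon_j$. By Jensen's inequality,
$$
\exp\big(\lambda\|D_{u,u'}*m_{j+1}\|_{[a,b]}\big)\le\frac2{|U_{j+1}|}\int_{-A+1}^{A-1}\cosh(\lambda D_{u,u'}(t))\,dt .
$$
Take logarithms, apply Jensen's inequality conditionally on $\mathcal G$, and then take expectations. This gives
$$
\lambda\,\E\|D_{u,u'}*m_{j+1}\|_{[a,b]}\le\ln\frac{4A}{|U_{j+1}|}+\E\Phi(\lambda,u-u')\le C\big(2^j+v\lambda^2\varepsilon_j^2\big).
$$
The choice $\lambda=\min\{\lambda_0,\,2^{j/2}/(\sqrt v\,\varepsilon_j)\}$ yields
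$$
\E\|S_{(j+1)}-S_{(j)}\|_{[a,b]}\le C\big(\sqrt v\,2^{j/2}\varepsilon_j+2^j/\lambda_0\big).
$$
It remains to sum over $j<k$.
\end{proof}

\begin{lem}\label{max}
Let $(\mathrm B_p)$ hold with a constant $K$, and let $T>\max\{4K^2,2A\}$. Then, for all $H\in\KK_p$,
$$
\E\|\wZ\|_{[a,b]}\le C\big(J(H)+\|\overline H\|_p\big),
$$
where $C$ depends only on $K$, $\kappa$, $g$ and $A$.
\end{lem}
\begin{proof}
We may assume that $0<J(H)<\infty$. The function $h(t)=\sup_{|\tau|\le A}|H(t+\tau)|$ satisfies $\|h\|_\infty\le\|h\|_p\le C\|\overline H\|_p$. By homogeneity, assume $\|h\|_p=1$. We must then obtain the bound $C(J(H)+1)$. Choose $k$ with $2\ln(T\Delta)\le2^k\le4\ln(T\Delta)$.

\emph{Step 1: small scales.} Put $\widetilde X=X_\Delta\I_{[0,T]}$, so that $T\wH(\tau)=\int Y(t)\widetilde X(t-\tau)\,dt$. For $|u|\le1$,
$$
T\|\delta_u\wH\|_{[a,b]}\le\|Y\I_{[-A,T+A]}\|_2\,\|\delta_u\widetilde X\|_2 .
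$$
By (\ref{g}), $\E\|\delta_u\widetilde X\|_2^2\le T\|\delta_ug_\Delta\|_2^2+2|u|\,\|g_\Delta\|_2^2\le CT\Delta^2|u|$. The measure $m_k*m_{k+1}$ is supported on $|u|\le2(T\Delta)^{-2}$. Therefore $\E\|\wZ-\wZ_{(k)}\|_{[a,b]}\le C\|H\|_2$.

\emph{Step 2: decoupling.} The expected supremum of the last term in (\ref{dec}) is at most $\|g\|_1\sqrt{\kappa T}$. To the first term, smoothed by $m_k*m_{k+1}$, apply (\ref{decoup}) on finite subsets of $[a,b]$. By (\ref{f}), the decoupled process is an integral, with weight $g_\Delta(v)\,dv$, of processes indexed by $v$. Since $L'$ has stationary increments and is independent of $L$, each of these has the law of $\int_0^TY(t+\tau)\,dL'(t)$. So it suffices to bound the smoothed version of this process by $C\sqrt T(J(H)+1)$.

By Jensen's inequality, we may replace $L'$ by the difference of two independent copies of it. We may also discard its jumps of modulus at most $\epsilon$, provided that our bound is uniform in $\epsilon$, because on finite sets of lags there is mean-square convergence as $\epsilon\to0$. We are left with
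$$
S^0(\tau)=\sqrt2\,\sigma\int_0^TY(t+\tau)\,dW'(t)+\sum_j\xi_jx_jY(t_j+\tau).
$$
Here $W'$ is a Wiener process, $(x_j)$ is a finite Poisson process of intensity $2T\nu$ on $\{|x|>\epsilon\}$, the $\xi_j$ are random signs, and the $t_j$ are uniform on $[0,T]$. All these objects are independent of each other and of $L$.

\emph{Step 3: truncation of products.} Put $z_*=\frac12K\beta\ln T$. Since $T>4K^2$, condition $(\mathrm B_p)$ gives
\begin{equation}\label{two}
\Pi_p(z_*)\le\frac{2K}{\sqrt T},\qquad\min\{1,\Pi(z)\}\le2Ke^{-z/(K\beta)}\quad\text{for }0<z\le z_* .
\end{equation}
Let $H_{x,y}(t)$ be the point of the interval $[-z_*/|xy|,\,z_*/|xy|]$ nearest to $H(t)$, with $H_{x,0}=H$. Put
$$
Y_x(t)=\int H_{x,y}(t-s)\,\Lambda(ds,dy).
$$
Let $S$ be obtained from $S^0$ by replacing $Y(t_j+\tau)$ with $Y_{x_j}(t_j+\tau)$ in the sum. For $|\tau|\le A$,
$$
|x\,(Y-Y_x)(t+\tau)|\le\iint|xy|\,h(t-s)\,\I_{\{|xy|h(t-s)>z_*\}}\,\big[N(ds,dy)+ds\,\nu(dy)\big].
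$$
Since $h\le1$ and $\|h\|_p=1$, the definition of $\Pi_p$ gives $\int h(s)\,\Pi(z_*/h(s))\,ds\le\Pi_p(z_*)$. Hence
\begin{equation}\label{rest}
\E\|S^0-S\|_{[-A,A]}\le4T\,\Pi_p(z_*)\le8K\sqrt T .
\end{equation}

\emph{Step 4: increments of $S$.} By H\"older's inequality, $(\mu\otimes\mu)\{|xy|>z\}\le\min\{1,(\kappa\Pi(z))^{2/3}\}$. By (\ref{two}), this is at most $Ce^{-2z/(3K\beta)}$ for $z\le z_*$. Integrating this tail bound, we get
\begin{equation}\label{expm}
\iint e^{2\lambda\min\{z_*,|xy|\}}\,\mu(dx)\mu(dy)\le C\qquad\text{for }0<\lambda\le\lambda_0:=\frac1{4K\beta}.
\end{equation}
We have $|\delta_uH_{x,y}|\le|\delta_uH|$ and $|xy\,\delta_uH_{x,y}|\le2\min\{z_*,|xy|\}$. So (\ref{LK}) yields
$$
\E\cosh(\lambda x\,\delta_uY_x(t))\le e^{\Theta(x)},\qquad\Theta(x)=\tfrac12\lambda^2x^2d(u)^2\int e^{2\lambda\min\{z_*,|xy|\}}\mu(dy).
$$
Let $\mathcal G$ be generated by $L$ and $(x_j)$. Integrate over $W'$, $(\xi_j)$ and $(t_j)$, and then enlarge the interval $[\tau,T+\tau]$ to $[-A,T+A]$. This shows that the first hypothesis on $\Phi$ in Lemma \ref{chain} holds with
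$$
\Phi(\lambda,u)=\sigma^2\lambda^2\int_{-A}^{T+A}(\delta_uY(t))^2dt+\sum_j\ln\Big(1+\frac1T\int_{-A}^{T+A}\big[\cosh(\lambda x_j\delta_uY_{x_j}(t))-1\big]dt\Big).
$$
Given $(x_j)$, the expectation of the $j$-th logarithm is at most $\ln(2e^{\Theta(x_j)}-1)\le2\Theta(x_j)$, by Jensen's inequality. By (\ref{expm}),
$$
\E\Phi(\lambda,u)\le2T\lambda^2d(u)^2+4T\int\Theta\,d\nu\le CT\lambda^2d(u)^2 .
$$
Also $\E S(\tau)^2\le2T\|H\|_2^2$ and $2^k/\lambda_0\le16K\sqrt T$. Lemma \ref{chain} with $v=CT$ gives $\E\|S_{(k)}\|_{[a,b]}\le C\sqrt T(J(H)+1)$. Together with (\ref{rest}) and Steps 1 and 2, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
Suppose that (\ref{D}) holds. Let $H_\eta$ be the convolution of $H$ with a smooth probability density supported in $[-\eta,\eta]$. Then $\|\delta_uH_\eta\|_2+\|\delta_uH_\eta\|_\infty\le C_\eta|u|$. By (\ref{var}) applied to the kernel $\delta_uH_\eta$, and by Kolmogorov's criterion, the sequence $\wZ^{H_\eta}$ is tight in $C[a,b]$ for each $\eta$.

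As $\eta\to0$, uniform continuity of $H$ and dominated convergence give $\|\overline{H-H_\eta}\|_p\to0$. The process $G_H$ is continuous and has integrable local suprema, so $\E\|G_H-G_{H_\eta}\|_{[0,1]}\to0$. By (\ref{DF}), $J(H-H_\eta)\to0$. Lemma \ref{max} now gives
$$
\lim_{\eta\to0}\limsup_{n\to\infty}\E\|\wZ^H-\wZ^{H_\eta}\|_{[a,b]}=0 .
$$
Hence $\wZ^H$ is tight, and Lemma \ref{fidi} identifies the limit.

Conversely, suppose that $\wZ$ converges weakly in $C[a,b]$. By Lemma \ref{fidi}, $Z_L$ has a continuous version on $[a,b]$, so $\E\|Z\|_{[a,b]}<\infty$. We use a contraction argument familiar from random trigonometric series (Kahane 1985). Write $H^*=|H^*|e^{i\theta}$, and let $W_1,W_2$ be independent Wiener processes. Comparing covariances, we may take
$$
Z(\tau)=\sqrt{2/\pi}\int_0^\infty|H^*(\omega)|\cos(\omega\tau+\theta(\omega))\,dW_1(\omega).
$$
For a bounded real function $\psi$, put
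$$
Q_\psi(\tau)=\sqrt{2/\pi}\int_0^\infty\psi(\omega)|H^*(\omega)|\sin(\omega\tau+\theta(\omega))\,dW_2(\omega).
$$
Let $\mathsf n(\psi)$ be the expected supremum of $|Q_\psi|$ over the middle third of $[a,b]$. The functional $\mathsf n$ is convex. It is also monotone in $|\psi|$, since increasing $|\psi|$ amounts to adding an independent centred process.

For $0\le t\le(b-a)/3$, the process $[Z(\tau-t)-Z(\tau+t)]/2$ has the law of $Q_\psi$ with $\psi(\omega)=|\sin t\omega|$. For this $\psi$ we thus have $\mathsf n(\psi)\le\E\|Z\|_{[a,b]}$. The average of $|\sin t\omega|$ over these $t$ is bounded away from zero for $\omega\ge1$. Hence $\mathsf n(\I_{[1,\infty)})<\infty$. Frequencies below $1$ contribute a smooth process, so $\mathsf n(1)<\infty$. Finally, $Z+Q_1$ has the law of $\sqrt2\,G_H$. Stationarity and (\ref{DF}) give (\ref{D}).
\end{proof}

\subsection{Necessity of the balance condition}

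\begin{lem}\label{bad}
Suppose that {\rm(\ref{B})} fails. Then there is a constant $C$ with the following property. For every $M\ge2$ there are arbitrarily large $n$ and Lipschitz functions $H$, depending on $M$ and $n$ and supported in $[a+1,a+3]$, such that
$$
\|H\|_\infty\le4,\qquad J(H)\le C,\qquad\Pb\{\|\wZ^H\|_{[a,b]}\ge M-1\}\ge1/32 .
$$
\end{lem}
\begin{proof}
\emph{Step 1: parameters.} Since (\ref{B}) fails, $\nu\ne0$. Fix $z_0>0$ with $\Pi(z_0)>0$. For arbitrarily large $K$ there are $n$ and $z$ such that
\begin{equation}\label{fail}
\varpi:=\min\{1,\Pi(z)\}>K\big(T^{-1/2}+e^{-z/(K\beta)}\big).
\end{equation}
We may assume $z\ge z_0$; otherwise replace $z$ by $z_0$ and $K$ by $K\min\{1,\Pi(z_0)\}$. Below, $M$ is fixed, limits refer to $K\to\infty$, and constants do not depend on $M$ or $K$.

From (\ref{fail}) and $\Pi(z)\le\kappa^2z^{-3}$ we obtain
$$
T>K^2,\qquad z\le CT^{1/6},\qquad\ln(T\Delta)>K\sqrt T\,z^{-1}\ln(K/\varpi).
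$$
Put
$$
r=\lceil M\sqrt T/z\rceil,\qquad\ell=\frac{4M}{\varpi\sqrt T},\qquad\rho=(\varpi/M)^4,\qquad w=(\rho/2)^{2r}.
$$
Then $T^{-1/2}\le\ell\le4M/K\to0$. Since $r\ge cT^{1/3}$, the number $w$ tends to zero faster than any power of $1/T$. Moreover, $\ln(1/w)\le CM\sqrt Tz^{-1}\ln(M/\varpi)=o(\ln(T\Delta))$. Thus, for large $K$,
\begin{equation}\label{par}
\Delta\ge w^{-2},\qquad\rho\ell\ln(1/w)\le C\sqrt\rho\,M^2/\varpi\le C .
\end{equation}
Let $\phi$ be the trapezoid equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $k\in\mathbf Z$, put $\phi_k(t)=\phi(t/w-k)$ and
$$
R_k=\int_0^T\Big(\int\phi_k(t-s)\,dL(s)\Big)X_\Delta(t)\,dt .
$$

\emph{Step 2: a few coefficients $R_k$ carry a large total weight.} We claim that, with probability tending to one, there is a set $\mathcal I$ of integers, depending on $L$, such that
\begin{equation}\label{heavy}
|\mathcal I|\le r,\qquad w\mathcal I\subset[2-w,\,2+\ell+w],\qquad\sum_{k\in\mathcal I}|R_k|\ge M\sqrt T-1 .
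\end{equation}
Let $\mathcal P$ be the set of ordered pairs of atoms $(s,y)$, $(s',x)$ of $N$ with
$$
s'\in[1,T-1],\qquad s'-s\in[2,2+\ell],\qquad|xy|>z .
$$
The \emph{index} of a pair is the integer nearest to $(s'-s)/w$. We use the multivariate Mecke formula (Last and Penrose 2018, Theorem 4.4). It computes the expected sum over tuples of distinct atoms by adding these atoms to $N$ and integrating against the product intensity. We also use the bounds
$$
\nu\{y:|xy|>z\}\le x^2/z^2,\qquad\int_{|xy|>z}|xy|\,\nu(dy)\le x^2/z .
$$

First, $\Sigma=\sum_{\mathcal P}|xy|$ has mean $(T-2)\ell\,\Pi(z)\ge2M\sqrt T$. Its variance comes from coinciding pairs and from pairs sharing one atom. It is at most
$$
T\ell+(T+3)\int(2\ell x^2/z)^2\,\nu(dx)\le CT\ell .
$$
Hence $\Pb\{\Sigma\ge M\sqrt T\}\to1$.

Second, the expected number of couples of different pairs with the same index is at most $CT^2w+C\kappa Tw\to0$. The two terms count disjoint pairs and pairs sharing an atom.

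Third, fix the coordinates of a pair, let $k$ be its index, and put
$$
F(u,u')=\int_0^T\phi_k(t-u)g_\Delta(t-u')\,dt .
$$
Then $R_k=I_2(F)+\int F(u,u)\,d[L](u)$. Since $\phi_k$ vanishes on $(-\infty,1]$, (\ref{g}) gives $\E|R_k|\le C\sqrt{Tw}+CT/\Delta$. Adding the two atoms to $N$ increases $R_k$ by
$$
xyF(s,s')+xyF(s',s)+y^2F(s,s)+x^2F(s',s')
$$
and by four single integrals. Each of these is $x$ or $y$ times the integral, with respect to $L$, of a section of $F$, and every section has $L_2$-norm at most $C\sqrt w$. We have $\phi_k(t-s)=1$ for $|t-s'|\le w/2$, so $|F(s,s')-1|\le C/(w\Delta)$. The other three values of $F$ involve $g_\Delta$ only on $[1,\infty)$, so they are at most $C/\Delta$ in modulus. By (\ref{par}), the modified $R_k$ differs from $xy$ in mean by at most $C(1+x^2+y^2)\sqrt{Tw}$. Therefore, with $k$ denoting the index of the pair,
$$
\E\sum_{\mathcal P}|R_k-xy|\le CT\sqrt{Tw}\iint(1+x^2+y^2)\frac{x^2y^2}{z_0^2}\,\nu(dx)\nu(dy)\to0 .
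$$

Now take the indices of any $r$ pairs in $\mathcal P$, or of all pairs if there are fewer. Since $rz\ge M\sqrt T$, the three facts above give (\ref{heavy}).

\emph{Step 3: a sparse random kernel.} For integers $k$ with $kw\in[2-w,\,2+2\ell+w]$, let $\eta_k$ be independent of each other and of $L$, with
$$
\Pb\{\eta_k=1\}=\Pb\{\eta_k=-1\}=\rho/2,\qquad\Pb\{\eta_k=0\}=1-\rho .
$$
Put $H(t)=\sum_k\eta_k\phi_k(t-a)$. Then $|H|\le4$, $|H'|\le4/w$, and $H$ is supported in a subinterval of $[a+1,a+3]$ of length $3\ell$. For integers $0\le j\le\ell/w$, the lag $a+jw$ lies in $[a,b]$ and
\begin{equation}\label{lag}
\sqrt T\,\wZ^H(a+jw)=\sum_k\eta_kR_{k-j}+O(T/\Delta).
\end{equation}
The remainder is the centring term, which is bounded by (\ref{g}).

Fix a realisation of $L$ satisfying (\ref{heavy}). Choose greedily at least $\ell/(wr^2)$ of these $j$ so that the sets $\mathcal I+j$ are pairwise disjoint. For them, define
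$$
E_j=\{\eta_{k+j}=\operatorname{sign}R_k\text{ for all }k\in\mathcal I\},\qquad E_j'=\Big\{\sum_{k\notin\mathcal I+j}\eta_kR_{k-j}\ge0\Big\},
$$
where $\operatorname{sign}0=1$. The events $E_j$ are independent and have probability at least $(\rho/2)^r=\sqrt w$. Each $E_j'$ is independent of $E_j$ and has probability at least $1/2$. Put $\mathcal N=\sum\I_{E_j}$ and $\mathcal N'=\sum\I_{E_j\cap E_j'}$. For large $K$ we have $\E\mathcal N\ge\ell/(\sqrt w\,r^2)\ge1$, so $\E\mathcal N^2\le2(\E\mathcal N)^2$. As $\mathcal N'\le\mathcal N$,
$$
\Pb\{\mathcal N'>0\}\ge\frac{(\E\mathcal N')^2}{\E\mathcal N^2}\ge\frac18 .
$$
On $E_j\cap E_j'$ the sum in (\ref{lag}) is at least $M\sqrt T-1$. Consequently, $\|\wZ^H\|_{[a,b]}\ge M-1$ with probability at least $1/16$, jointly in $L$ and $(\eta_k)$.

Since $\E\|H\|_2^2\le C\rho\ell$, Markov's inequality gives $\|H\|_2^2\le32C\rho\ell$ outside an event of probability $1/32$. So some realisation of $(\eta_k)$ satisfies both this bound and the probability bound of the lemma. For it, $d(u)\le\min\{2\|H\|_2,\,C|u|/w\}$. By (\ref{par}),
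$$
J(H)\le\|H\|_2+\int_0^{2\|H\|_2}\ln^{1/2}\Big(1+\frac C{w\varepsilon}\Big)d\varepsilon\le C+C\|H\|_2\ln^{1/2}(1/w)\le C.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Theorem \ref{clt} with $p=1$ shows that (I) implies (II). Clearly (II) implies (III).

Suppose that (I) fails. Apply Lemma \ref{bad} with $M=4^i$, $i\ge1$, to obtain kernels $H_i$ and increasing indices $n_i$. Let $\chi_i$ be independent random signs, independent of $L$, and put
$$
H=\sum_{i\ge1}\chi_i2^{-i}H_i .
$$
For every choice of signs, $H$ is continuous and compactly supported. It satisfies (\ref{D}) by (\ref{DF}) and the triangle inequality.

Given $L$ and the other signs, at least one value of $\chi_i$ makes $\|\wZ^H\|_{[a,b]}\ge2^{-i}\|\wZ^{H_i}\|_{[a,b]}$. Let $p_i(\chi)$ be the conditional probability, given the signs, that $\|\wZ^H\|_{[a,b]}\ge2^i-1$ at $n=n_i$. Then $\E p_i(\chi)\ge1/64$. By Fatou's lemma, $\limsup_ip_i(\chi)\ge1/64$ for some choice of signs. For this kernel, (III) fails.
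\end{proof}

\begin{rem}\label{cont}
In the following two cases, the kernel just constructed can be taken to have an a.~s. continuous output $Y$.

(a) Suppose that $\int_{|x|\le1}|x|\,\nu(dx)<\infty$. The Gaussian part of $Y$ is continuous by (\ref{D}). Up to a constant, the jump part is a locally uniformly convergent sum of translates of $H$.

(b) Suppose that $\nu\ne0$ is arbitrary and $\ln\Delta/\sqrt T$ is unbounded. Then we can take $z=z_0$ in (\ref{fail}). With $\lambda=\ln(1/w)$, the product $\ell\lambda$ stays bounded for fixed $M$. It suffices to show that the kernel of Lemma \ref{bad} has $\E\|Y\|_{[0,1]}\le C$, because the series of outputs then converges locally uniformly. Write $Y=Y_1+Y_2$, where $Y_2$ is the response to the compensated jumps of modulus greater than $1/\lambda$.

By (\ref{LK}) and (\ref{par}), $\ln\E e^{\pm\lambda Y_1(t)}\le C\lambda$. So the expected maximum of $|Y_1|$ on a grid of mesh $w^2$ is at most $C$. Between grid points, $Y_1$ varies by at most $w\|Y_1'\I_{[0,1]}\|_2$, which has mean at most $C$.

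For $Y_2$, split the relevant times into $O(1/\ell)$ intervals of length $\ell$. In each of them, the sum of the moduli of the jumps concerned has variance at most $\ell$ and mean $\ell\int_{|x|>1/\lambda}|x|\,\nu(dx)=\ell\cdot o(\lambda)\to0$. The expected maximum of these sums is therefore bounded. A translate of the support of the kernel meets at most five intervals, so $\E\|Y_2\|_{[0,1]}\le C$.\hfill$\triangleleft$
\end{rem}

\section{Confidence bands for the unknown component}

The law of $Z_L$ depends on $H$ and $\kappa$, which are unknown. We calibrate the band from blocks of the record, following the subsampling principle of (Politis and Romano 1994). Choose $T'\to\infty$ with $T'/T\to0$, and put
$$
\wH^{(j)}(\tau)=\frac1{T'}\int_{jT'}^{(j+1)T'}Y(t+\tau)X_\Delta(t)\,dt,\qquad0\le j<\lfloor T/T'\rfloor .
$$
For $\alpha\in(0,1)$, let $\widehat q$ be the empirical $(1-\alpha)$-quantile of the numbers $\sqrt{T'}\,\|\wH^{(j)}-\wH\|_{[a,b]}$.

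\begin{thm}\label{band}
Let $H\in\KK_p$ be non-zero and satisfy {\rm(\ref{D})}. Suppose that both $(T,\Delta)$ and $(T',\Delta)$ satisfy $(\mathrm B_p)$, and that $\sqrt T\,\|\E\wH-H\|_{[a,b]}\to0$. Then
$$
\Pb\Big\{|\wH(\tau)-H(\tau)|\le\widehat q/\sqrt T\ \text{ for all }\tau\in[a,b]\Big\}\to1-\alpha .
$$
\end{thm}
\begin{proof}
The processes $\wZ^{(j)}=\sqrt{T'}(\wH^{(j)}-\E\wH)$ form a stationary sequence in $j$. Each converges weakly to $Z_L$ by Theorem \ref{clt}. The proof of Lemma \ref{fidi} approximates $\wZ^{(j)}(\tau)$ in mean square, uniformly in $j$, by functionals of the increments of $L$ within a bounded distance of the $j$-th block. Hence, for any $j_n\ge2$, the pair $(\wZ^{(0)},\wZ^{(j_n)})$ converges weakly to two independent copies of $Z_L$. For every bounded continuous $\varphi$, it follows that
$$
\sup_{j\ge2}\Big|\mathsf{cov}\Big(\varphi(\|\wZ^{(0)}\|_{[a,b]}),\,\varphi(\|\wZ^{(j)}\|_{[a,b]})\Big)\Big|\to0 .
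$$
By Chebyshev's inequality, the empirical law of the numbers $\|\wZ^{(j)}\|_{[a,b]}$ converges weakly, in probability, to the law of $\|Z_L\|_{[a,b]}$. The numbers defining $\widehat q$ differ from these by at most $\sqrt{T'/T}\,\|\wZ\|_{[a,b]}$, which tends to zero in probability.

The spectral representation of $Z$ shows that $Z_L$ is not identically zero on $[a,b]$. The norm of a non-zero centred Gaussian element of $C[a,b]$ has a continuous distribution function, strictly increasing on $[0,\infty)$ (Lifshits 1995, Section 11). Thus $\widehat q$ converges in probability to the $(1-\alpha)$-quantile of $\|Z_L\|_{[a,b]}$. Since $\sqrt T(\wH-H)$ converges weakly to $Z_L$, the claim follows.
\end{proof}

\begin{rem}
If $H$ is bounded and H\"older of some order $\gamma\in(0,1]$ near $[a,b]$, then the bias is $O(\Delta^{-\gamma})$. Take $\Delta=T^{\ln T}$ and $T'=\sqrt T$. By Example \ref{all} below, Theorem \ref{band} then applies to every input of Section 2 and every such non-zero $H\in\KK_4$ satisfying (\ref{D}). Neither $\nu$ nor $\gamma$ has to be known.\hfill$\triangleleft$
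\end{rem}

\section{Examples of inputs}

Two observations make the balance condition easy to evaluate.
\begin{itemize}
\item[(i)] Suppose that $\min\{1,\Pi_p\}\le Ce^{-\psi}$, where $\psi$ is concave and increasing, with $\psi(0)=0$ and $\psi(z_T)=\frac12\ln T$. Then $\psi(z)\ge z\ln T/(2z_T)$ on $[0,z_T]$. Hence $(\mathrm B_p)$ holds if $\ln(T\Delta)=O(\sqrt T\ln T/z_T)$.
\item[(ii)] Suppose that (\ref{B}) holds, $T\ge4K^2$ and $\Pi(z)\ge2K/\sqrt T$. Then $e^{-z/(K\beta)}\ge T^{-1/2}$, that is, $\ln(T\Delta)\le K\sqrt T\ln T/(2z)$.
\end{itemize}

\begin{expl}[\textbf{Bounded and sub-Gaussian jumps}]
Let $\nu\ne0$ and $\int x^2e^{cx^2}\nu(dx)<\infty$ for some $c>0$. Since $2|xy|\le x^2+y^2$, the function $\Pi_p$ decays exponentially for every finite $p$. By (i) and Remark \ref{wiener}, each such $(\mathrm B_p)$ is equivalent to
$$
\ln\Delta=O(\sqrt T).
$$
If the jumps are bounded, then $\Pi$ vanishes for large $z$, and the same is true for $p=\infty$. Thus, for Poisson shot noise, Theorem \ref{clt} covers every continuous $H\in L_2(\R)$ vanishing at infinity.\hfill$\Diamond$
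\end{expl}

\begin{expl}[\textbf{Weibull-type tails and gamma noise}]
Suppose that $-\ln\nu\{|x|>t\}\asymp t^\gamma$ as $t\to\infty$, where $0<\gamma<2$. From
$$
z\,\big(\nu\{|x|>\sqrt z\}\big)^2\le\Pi(z)\le2z^{-1}\mu\{|x|>\sqrt z\}
$$
we get $-\ln\Pi_p(z)\asymp z^{\gamma/2}$ for every finite $p$. Apply (i) and (ii) with $z_T$ and $z$ of order $(\ln T)^{2/\gamma}$. Each such $(\mathrm B_p)$ is equivalent to
$$
\ln\Delta=O\big(\sqrt T\,(\ln T)^{1-2/\gamma}\big).
$$
The centred gamma process corresponds to $\gamma=1$.\hfill$\Diamond$
\end{expl}

\begin{expl}[\textbf{Power tails}]
Suppose that $\nu\{|x|>t\}\asymp t^{-q}$ as $t\to\infty$, where $q>4$. In (\ref{Pi}), the region $1\le|y|\le z$ contributes a term of order $z^{1-q}\ln z$, and the rest contributes $O(z^{1-q})$. So $\Pi_p(z)\asymp z^{1-q}\ln z$ for $p<q$. Use (i) with $\psi(z)=(q-1)\ln(1+z)-\ln\ln(e+z)$, for which $z_T\asymp(\sqrt T\ln T)^{1/(q-1)}$. Use (ii) with $z$ a small multiple of $z_T$. For $p<q$, condition $(\mathrm B_p)$ is then equivalent to
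$$
\ln\Delta=O\big((\sqrt T\ln T)^{(q-2)/(q-1)}\big).
$$
In particular, the exponent of $T$ tends to $1/3$ as $q\downarrow4$.\hfill$\Diamond$
\end{expl}

\begin{expl}[\textbf{An input of unknown law}]\label{all}
We always have $\Pi_4(z)\le\kappa^2z^{-3}$. By (i) with $\psi(z)=3\ln(1+z)$, the relation
\begin{equation}\label{univ}
\ln\Delta=O(T^{1/3}\ln T)
\end{equation}
implies $(\mathrm B_4)$, and hence (\ref{B}), for every input.

Suppose that (\ref{univ}) fails. Choose a subsequence, indexed by $i\geq1$, along which $\ln\Delta\ge4^iT^{1/3}\ln T$ and $z_i:=2^{-i}T^{1/6}\ge2$. Let $\nu$ have mass $c$ at $1$ and mass $c\,4^{-i}z_i^{-4}$ at each $z_i$, where $c$ makes the variance equal to one. This defines a centred compound Poisson input with $\kappa<\infty$, and $\Pi(z_i/2)\ge c^22^i/\sqrt T$. By (ii), condition (\ref{B}) would give $\ln\Delta\le K2^iT^{1/3}\ln T$ for large $i$, which is false. So (\ref{B}) holds for all inputs if and only if (\ref{univ}) holds.\hfill$\Diamond$
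\end{expl}

\section{Concluding remarks}
When the input has jumps, the bias asks for a large $\Delta$, while tightness over the Dudley--Fernique class bounds $\Delta$ from above. Theorem \ref{main} gives this upper bound exactly for every L\'evy input with finite fourth moment. Polynomial growth of $\Delta$ is always admissible.

The criterion concerns a class of kernels. An individual kernel may need no restriction at all, as the smooth kernels $H_\eta$ in the proof of Theorem \ref{clt} show. Two questions are not settled here. The first is whether $(\mathrm B_p)$ is necessary for the class $\KK_p$, $p>1$, in cases where it is strictly stronger than (\ref{B}). The second is the exact balance for the smaller class of systems with a continuous output, outside the cases of Remark \ref{cont}.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Avram, F., N. Leonenko, and L. Sakhno. 2010. On a Szeg\H{o} type limit theorem, the H\"older--Young--Brascamp--Lieb inequality, and the asymptotic theory of integrals and quadratic forms of stationary fields. \emph{ESAIM Probab. Stat.} 14.

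Bai, S., M. S. Ginovyan, and M. S. Taqqu. 2016. Limit theorems for quadratic forms of L\'evy-driven continuous-time linear processes. \emph{Stochastic Process. Appl.} 126.

Blazhievska, I., and V. Zaiats. 2019. On cross-correlogram IRF's estimators of two-output systems in spaces of continuous functions. arXiv:1903.06446.

Brockwell, P. J., and R. A. Davis. 1991. \emph{Time Series: Theory and Methods}. 2nd ed. Springer.

Buldygin, V. V., and Yu. V. Kozachenko. 2000. \emph{Metric Characterization of Random Variables and Random Processes}. American Mathematical Society.

Buldygin, V., F. Utzet, and V. Zaiats. 2004. Asymptotic normality of cross-correlogram estimates of the response function. \emph{Stat. Inference Stoch. Process.} 7.

Buldygin, V. V., and V. V. Zaiats. 1995. On asymptotic normality of estimates for correlation functions of stationary Gaussian processes in the space of continuous functions. \emph{Ukrain. Mat. Zh.} 47, 1485--1497.

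Cohen, S., and A. Lindner. 2013. A central limit theorem for the sample autocorrelations of a L\'evy driven continuous time moving average process. \emph{J. Statist. Plann. Inference} 143. arXiv:1206.3094.

Das, D., and S. Lahiri. 2021. Central limit theorem in high dimensions: the optimal bound on dimension growth rate. \emph{Trans. Amer. Math. Soc.} 374. arXiv:2008.04389.

de la Pe\~na, V. H., and E. Gin\'e. 1999. \emph{Decoupling: From Dependence to Independence}. Springer.

Fernique, X. 1975. R\'egularit\'e des trajectoires des fonctions al\'eatoires gaussiennes. \emph{Lecture Notes in Math.} 480, 1--96.

Gin\'e, E., and R. Nickl. 2008. Uniform central limit theorems for kernel density estimators. \emph{Probab. Theory Related Fields} 141.

Gin\'e, E., and J. Zinn. 1984. Some limit theorems for empirical processes. \emph{Ann. Probab.} 12.

Kahane, J.-P. 1985. \emph{Some Random Series of Functions}. 2nd ed. Cambridge University Press.

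Last, G., and M. Penrose. 2018. \emph{Lectures on the Poisson Process}. Cambridge University Press.

Ledoux, M., and M. Talagrand. 1991. \emph{Probability in Banach Spaces}. Springer.

Lifshits, M. A. 1995. \emph{Gaussian Random Functions}. Kluwer.

Marcus, M. B., and G. Pisier. 1981. \emph{Random Fourier Series with Applications to Harmonic Analysis}. Princeton University Press.

Mendelson, S., and J. Zinn. 2006. Modified empirical CLT's under only pre-Gaussian conditions. \emph{IMS Lecture Notes Monogr. Ser.} 51, 173--184.

Nielsen, M. S., and J. Pedersen. 2019. Limit theorems for quadratic forms and related quantities of discretely sampled continuous-time moving averages. \emph{ESAIM Probab. Stat.} 23, 803--822.

Politis, D. N., and J. P. Romano. 1994. Large sample confidence regions based on subsamples under minimal assumptions. \emph{Ann. Statist.} 22.

Radulovi\'c, D., and M. Wegkamp. 2000. Weak convergence of smoothed empirical processes: beyond Donsker classes. In \emph{High Dimensional Probability II}, 89--105. Birkh\"auser.

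Talagrand, M. 2021. \emph{Upper and Lower Bounds for Stochastic Processes}. 2nd ed. Springer.

\endgroup
\end{document}
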